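# Long relaxation steps accelerate perturbation-resilient block-iterative methods for every fixed number of blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikazad, Davidi and Herman showed that block-iterative projection methods for linear systems tolerate summable perturbations, for relaxation parameters in a range that keeps every step nonexpansive. We obtain a provable speed-up by leaving that range. Suppose that their symmetric method, with $p\ge2$ blocks, has convergence factor $1-1/\kappa$ per sweep, so that halving the error takes of order $\kappa$ sweeps. We give an explicit deterministic schedule of the same single-block steps that halves the error within $9\kappa^{\alpha}$ sweeps, where $\alpha=p/(p+\log_3(4/3))<1$. The block order and the factors multiplying the original relaxation parameters depend only on $p$. No earlier iterate is stored, and no relation among the blocks is assumed. Under summable perturbations between iterative steps, the method converges to a solution or, for inconsistent data, to a least-squares solution for a modified weight. The exponent $\alpha$ tends to 1 as $p$ grows. We prove that some dependence on $p$ is unavoidable for predetermined schedules with positive parameters.

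**Keywords:** block-iterative algorithms; perturbation resilience; relaxation parameters; Kaczmarz's method; long steps

## 1. Introduction

Block-iterative methods update a single vector in place, using one group of equations at a time. They also tolerate perturbations of the iterates, which is what superiorization exploits in image reconstruction. Nikazad, Davidi and Herman [11] extended this resilience to a wider range of relaxation parameters and observed a large speed-up in experiments. Here we show that parameters far outside their range, suitably arranged, preserve resilience and reduce the work by a power of the condition number.

Let the system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

possibly inconsistent, be split by rows into blocks $A_tx=b^t$, $1\le t\le p$, with $A_t\ne0$. Given symmetric positive definite matrices $M_t$, the *subiterative step* of [6, 7] is

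$$U_tx=x+\lambda_tA_t^TM_t(b^t-A_tx). \tag{2}$$

The hypothesis of [11] is that, for some $0<\varepsilon<2$,

$$\varepsilon\le\lambda_t\le\frac{2-\varepsilon}{\rho(A_t^TM_tA_t)}, \tag{3}$$

where $\rho$ is the spectral radius. Theorems 1 and 2 of that paper concern the operators

$$\mathbf U=U_p\cdots U_1,\qquad \mathbf S=U_1\cdots U_pU_p\cdots U_1. \tag{4}$$

With $\mathbf O$ equal to either one, $x^{k+1}=\mathbf O(x^k+\beta_kv^k)$ converges to a fixed point of $\mathbf O$ whenever the $v^k$ are bounded and the $\beta_k\ge0$ are summable. The limit solves (1) if (1) is consistent. For $\mathbf S$ it is always a weighted least-squares solution. More recent resilience results, such as [3, 13], treat more general operators and controls.

Acceleration by relaxation alone is known in special situations. For $p=1$, Young's Chebyshev parameters [14] replace the condition number by its square root. Over-relaxation does the same for consistently ordered matrices [15] and for exact projections onto two subspaces [9, 12]. The recursive long-step schedules of Altschuler and Parrilo [1] and of Grimmer, Shu and Wang [10] accelerate gradient descent, and they extend to proximal gradient descent [5]. They use the full gradient of the smooth objective at every step. A stochastic two-step version [2] requires small gradient variance.

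One can also obtain the square-root rate by applying conjugate gradients [4] or Chebyshev extrapolation to $\mathbf S$. Those methods need fewer sweeps than ours, but they combine the result of a sweep with stored vectors and are not compositions of steps (2).

Our question is whether the steps (2) alone, in a predetermined order, can be accelerated for arbitrary blocks. The difficulty is that the steps do not commute, so the error is not governed by a polynomial in one matrix. We answer the question positively for every fixed $p$. To our knowledge, no such result has been published for three or more general blocks. The idea of placing long steps between copies of a shorter schedule comes from [1, 10]. The new ingredient is a matrix inequality, Lemma 3, which lets us strengthen one block without losing anything on the others.

Section 2 gives the schedule and proves its rate and its resilience. Section 3 shows that the range (3) has to be left and that the gain cannot be uniform in $p$. Section 4 contains concluding remarks.

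## 2. Perturbed block iterations with long steps

Throughout this section $p\ge2$ and the $\lambda_t$ satisfy (3). For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Let $\mathcal N$ be the null space of $A$, let $\mathcal R=\mathcal N^\perp$, and let $P$ be the orthogonal projector onto $\mathcal R$.

For a *multiplier* $\mu>0$, let $U_t^{[\mu]}$ be the step (2) with $\mu\lambda_t$ in place of $\lambda_t$. Such a step changes $x$ by an element of $\mathcal R$. Its linear part is the identity on $\mathcal N$ and maps $\mathcal R$ into itself. We measure work in *sweeps* of $2p$ subiterative steps, so that $\mathbf S$ costs one sweep.

Put

$$B_t=\lambda_tA_t^TM_tA_t,\qquad W_0=I,\qquad W_t=(I-B_t)W_{t-1},\qquad R_t=W_{t-1}^T(2B_t-B_t^2)W_{t-1}.$$

By (3), $R_t\succeq0$. Since $R_t=W_{t-1}^TW_{t-1}-W_t^TW_t$, we have the standard telescoping identity

$$I-W_t^TW_t=R_1+\dots+R_t. \tag{5}$$

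The linear part of $\mathbf S$ is $W_p^TW_p=I-C$, where

$$C=R_1+\dots+R_p,\qquad 0\preceq C\preceq I.$$

By [8, Proposition 10], as quoted in [11, (22)], there is a symmetric positive definite matrix $\bar M_{SB}$ such that $\mathbf Sx=x+A^T\bar M_{SB}(b-Ax)$. Thus $C=A^T\bar M_{SB}A$, and the null space of $C$ is $\mathcal N$.

Let $1/\kappa$ be the smallest positive eigenvalue of $C$, so that $\kappa\ge1$. For a consistent system, $N$ applications of $\mathbf S$ multiply the distance to the solution set by $(1-1/\kappa)^N$ for the worst starting point. Halving that distance therefore takes at least $\kappa/2$ sweeps.

We now define the schedule. For $j=0,1,2,\dots$, let

$$t_j=1+(j\bmod p),\qquad \omega_j=3^j(4/3)^{\lfloor j/p\rfloor},\qquad \mu_j^\pm=\omega_j\pm\sqrt{\omega_j^2-\omega_j}. \tag{6}$$

For example, $p=3$ gives $\omega_j=1,3,9,36,108,324,1296,\dots$. With $t=t_j$, set

$$\mathbf J_j=U_1\cdots U_{t-1}\,U_t^{[\mu_j^+]}\,U_t^{[\mu_j^-]}\,U_{t-1}\cdots U_1. \tag{7}$$

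This is a symmetric sweep that turns around at block $t$ and makes one long step there. We have $\omega_j\le\mu_j^+\le2\omega_j$ and $0<\mu_j^-\le1$. The operators that replace $\mathbf U$ and $\mathbf S$ are

$$\mathbf G_0=\mathbf S^2,\qquad \mathbf G_{j+1}=\mathbf G_j\,\mathbf J_j\,\mathbf G_j\,\mathbf J_j\,\mathbf G_j. \tag{8}$$

Each $\mathbf G_j$ is an initial segment of the next, so (8) describes a single infinite schedule. The operator $\mathbf G_j$ costs at most $N_j=3^{j+1}-1$ sweeps.

Let $G_j$ be the linear part of $\mathbf G_j$, and let $\theta_j$ be the norm of its restriction to $\mathcal R$. For a consistent system, $\theta_j$ is the worst-case factor by which $\mathbf G_j$ multiplies the distance to the solution set. Finally, let

$$\alpha=\frac{p}{p+\log_3(4/3)},\qquad \log_3(4/3)=0.2618\ldots$$

**Theorem 1.** *Let $p\ge2$ and let (3) hold.*

*(i) For every $j$, $\theta_j\le(1+2\omega_j/\kappa)^{-1}<1$. The first $j$ with $2\omega_j\ge\kappa$ satisfies*

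$$\theta_j\le\tfrac12,\qquad N_j\le9\kappa^\alpha .$$

*(ii) For every $j$,*

$$\theta_j\le\frac43\exp\Big(-\frac{N_j}{400\,\kappa^\alpha}\Big). \tag{9}$$

*(iii) If $z$ solves (1) and $y=\mathbf G_jx$, then, whatever the value of $\kappa$,*

$$(Ay-b)^T\bar M_{SB}(Ay-b)\le\frac{\|x-z\|^2}{N_j^{1/\alpha}}.$$

The comparison with $\mathbf S$ holds system by system, because $\kappa$ is defined by the exact convergence factor of $\mathbf S$. Part (ii) shows that $\kappa$ need not be known. For a consistent system, applying $\mathbf G_0,\mathbf G_1,\dots$ in turn reduces the error by a factor $\delta<1$ within $O(\kappa^\alpha\log(2/\delta))$ sweeps, with an absolute implied constant.

The next theorem shows that resilience is retained, even when the relaxation parameters used are unbounded.

**Theorem 2.** *Let $p\ge2$, let (3) hold, and let $\{j_k\}$ be a nondecreasing sequence of nonnegative integers. Suppose that $Pe^k\to0$ and that $\sum_k(I-P)e^k$ converges. (This holds if $e^k=\beta_kv^k$ with $v^k$ bounded and $\beta_k\ge0$ summable.) Then, for every $x^0$, the sequence*

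$$x^{k+1}=\mathbf G_{j_k}(x^k+e^k) \tag{10}$$

*converges to a point $x^*$ with the following properties.*

*(i) It minimizes $(Ax-b)^TM(Ax-b)$ for a symmetric positive definite $M$ that does not depend on $b$, $x^0$ or the perturbations. In particular, it solves (1) if (1) is consistent.*

*(ii) If $j_k=j$ for all large $k$, it is a fixed point of $\mathbf G_j$.*

*(iii) If (1) is consistent or $\{j_k\}$ is constant, then*

$$\|P(x^{k+1}-x^*)\|\le\theta_{j_k}\big(\|P(x^k-x^*)\|+\|Pe^k\|\big).$$

The proofs rest on two lemmas. The matrices in the first need not commute, and $I-D$ may have arbitrarily large norm.

**Lemma 3.** *Let $G$, $L$, $D$ be symmetric matrices with $0\preceq2D\preceq L$ and $0\preceq G\preceq(I+L)^{-1}$. Then $G^+=G(I-D)G(I-D)G$ satisfies*

$$0\preceq G^+\preceq(I+3L+2D)^{-1}.$$

**Proof.** We have $G^+=X^TGX$ with $X=(I-D)G$, so $G^+\succeq0$.

For the upper bound we may assume that $G$ is positive definite: replace it by $(1-s)G+s(I+L)^{-1}$ and let $s\downarrow0$. Then $G^{-1}-I\succeq L$. Replacing $L$ by $G^{-1}-I$ preserves the hypotheses and strengthens the conclusion. Hence we may assume that $G=(I+L)^{-1}$.

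Fix $x$, and put $y=Gx$ and $w=G(I-D)y$. Then $x=(I+L)y$ and $(I+L)w=(I-D)y$, so

$$\langle G^+x,x\rangle=\langle w,(I-D)y\rangle=2\langle w,(I-D)y\rangle-\langle w,(I+L)w\rangle. \tag{11}$$

Let $K=I+3L+2D$. Every vector $v$ satisfies $\langle K^{-1}x,x\rangle\ge2\langle x,v\rangle-\langle Kv,v\rangle$. Taking $v=(y+w)/2$ gives

$$\langle K^{-1}x,x\rangle\ge\langle(I+L)y,y+w\rangle-\tfrac14\langle K(y+w),y+w\rangle. \tag{12}$$

Subtract (11) from (12) and collect the terms belonging to each of the symmetric bilinear forms $I$, $L$ and $D$. Writing each form as a product, they are

$$\begin{aligned}
I:&\quad y(y+w)-\tfrac14(y+w)^2-2yw+w^2=\tfrac34(y-w)^2,\\
L:&\quad y(y+w)-\tfrac34(y+w)^2+w^2=\tfrac14(y-w)^2,\\
D:&\quad -\tfrac12(y+w)^2+2yw=-\tfrac12(y-w)^2.
\end{aligned}$$

With $d=y-w$, it follows that

$$\langle(K^{-1}-G^+)x,x\rangle\ge\tfrac34\|d\|^2+\tfrac14\langle(L-2D)d,d\rangle\ge0.\qquad\square$$

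**Lemma 4.** *For every $j$, the linear part of $\mathbf J_j$ is $I-D_j$ with $0\preceq D_j\preceq\omega_jC$, and*

$$0\preceq G_j\preceq(I+2\omega_jC)^{-1}. \tag{13}$$

**Proof.** Let $t=t_j$. Since $\mu_j^++\mu_j^-=2\omega_j$ and $\mu_j^+\mu_j^-=\omega_j$,

$$(I-\mu_j^+B_t)(I-\mu_j^-B_t)=I-\omega_j(2B_t-B_t^2).$$

The linear part of $\mathbf J_j$ is therefore $W_{t-1}^TW_{t-1}-\omega_jR_t$. By (5), this is $I-D_j$ with

$$D_j=\sum_{s<t}R_s+\omega_jR_t.$$

As $\omega_j\ge1$, we get $\omega_jR_t\preceq D_j\preceq\omega_jC$.

We prove by induction the stronger form of (13)

$$0\preceq G_j\preceq(I+L_j)^{-1},\qquad L_j=2\omega_j\Big(C+\frac13\sum_{s<t_j}R_s\Big). \tag{14}$$

For $j=0$ we have $G_0=(I-C)^2$ and $L_0=2C$. Then (14) follows from $(1-\nu)^2(1+2\nu)=1-3\nu^2+2\nu^3\le1$ on $[0,1]$.

Assume (14) for $j$. Since $0\preceq2D_j\preceq2\omega_jC\preceq L_j$, Lemma 3 and (8) give $0\preceq G_{j+1}\preceq(I+3L_j+2D_j)^{-1}$. Moreover,

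$$3L_j+2D_j\succeq3L_j+2\omega_jR_{t_j}=6\omega_j\Big(C+\frac13\sum_{s\le t_j}R_s\Big).$$

If $t_j<p$, then $\omega_{j+1}=3\omega_j$ and $t_{j+1}=t_j+1$, so the last expression is $L_{j+1}$. If $t_j=p$, it equals $8\omega_jC$. This is again $L_{j+1}$, because then $\omega_{j+1}=4\omega_j$ and $t_{j+1}=1$. $\square$

**Proof of Theorem 1.** From (6),

$$\tfrac34\,3^{j/\alpha}\le\omega_j\le4^j. \tag{15}$$

(i) On $\mathcal R$ we have $C\succeq I/\kappa$, so (13) gives the bound on $\theta_j$. Let $j$ be the first index with $2\omega_j\ge\kappa$. Then $\theta_j\le1/2$. If $j=0$, then $N_j=2\le9\kappa^\alpha$. Otherwise $3^{(j-1)/\alpha}\le2\omega_{j-1}<\kappa$ by (15), and so $N_j<9\cdot3^{j-1}<9\kappa^\alpha$.

(ii) In this part all matrices are restricted to $\mathcal R$, where $C$ is invertible. Put

$$H_j=C^{1/2}G_jC^{1/2},\qquad X_j=C^{-1/2}(I-D_j)C^{-1/2},\qquad \eta_j=2\omega_j\|H_j\|.$$

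Then $H_{j+1}=H_jX_jH_jX_jH_j$. Lemma 4 gives $\eta_j\le1$ and $-\omega_jI\preceq X_j\preceq\kappa I$.

Let $i$ be the first index with $\omega_i\ge\kappa$. For $j\ge i$ we have $\|X_j\|\le\omega_j$, and hence

$$\eta_{j+1}\le\frac{\omega_{j+1}}{4\omega_j}\,\eta_j^3,\qquad \theta_j\le\kappa\|H_j\|\le\eta_j.$$

The ratio $\omega_{j+1}/\omega_j$ is 3 or 4. Since $p\ge2$, it is never 4 twice in succession. Thus $\eta_{i+2}\le3/4$, and $\eta_j\le(3/4)^{3^{j-i-2}}$ for $j\ge i+2$. Using $\theta_j\le1$ for the smaller indices, we obtain

$$\theta_j\le\tfrac43(3/4)^{3^{j-i-2}}\qquad\text{for all }j.$$

If $i\ge1$, then (15) and $\omega_{i-1}<\kappa$ give $3^{i-1}<(4\kappa/3)^\alpha$. So $3^i\le4\kappa^\alpha$, which also holds for $i=0$. Consequently $3^{j-i-2}\ge N_j/(108\kappa^\alpha)$. Since $\ln(4/3)/108>1/400$, (9) follows.

(iii) Let $K=I+2\omega_jC$. By (13), $V=K^{1/2}G_jK^{1/2}$ satisfies $0\preceq V\preceq I$. Hence $V^2\preceq V$, that is, $G_jKG_j\preceq G_j$. Therefore

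$$2\omega_jG_jCG_j\preceq G_j-G_j^2\preceq\tfrac14I.$$

Since $y-z=G_j(x-z)$ and $C=A^T\bar M_{SB}A$, the quantity to be bounded is at most $\|x-z\|^2/(8\omega_j)$. Finally, $3^{1/\alpha}\le4$, so (15) gives $8\omega_j\ge6\cdot3^{j/\alpha}\ge N_j^{1/\alpha}$. $\square$

**Proof of Theorem 2.** Write $\mathbf G_jx=G_jx+F_jb$, where the matrix $F_j$ has range in $\mathcal R$. When $b=Ax$, every step fixes $x$. Hence $F_jA=I-G_j$.

No step changes the component in $\mathcal N$, so $(I-P)x^{k+1}=(I-P)(x^k+e^k)$. This component converges by hypothesis. The other component obeys

$$Px^{k+1}=G_{j_k}P(x^k+e^k)+F_{j_k}b. \tag{16}$$

We show that $Px^k\to Zb$ for a matrix $Z$ that satisfies $ZA=P$ and is independent of $b$, $x^0$ and the perturbations.

Suppose first that $j_k=j$ for all large $k$. As $\theta_j<1$, the matrix $I-G_j$ is invertible on $\mathcal R$. Using this inverse, put $Z=(I-G_j)^{-1}F_j$. Then $ZA=P$, and $Zb$ is a fixed point of $\mathbf G_j$. For large $k$, (16) gives

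$$\|Px^{k+1}-Zb\|\le\theta_j\big(\|Px^k-Zb\|+\|Pe^k\|\big),$$

so $Px^k\to Zb$. Adding an element of $\mathcal N$ to a fixed point gives another fixed point, which proves (ii).

Suppose next that $j_k\to\infty$. The operator $\mathbf J_j$ consists of at most $2p$ steps. One has multiplier at most $2\omega_j$, and the others have multipliers at most 1. Thus $\|\mathbf J_jx\|\le c\,\omega_j(\|x\|+\|b\|)$ with $c$ independent of $j$, $x$ and $b$. Evaluating (8) at the origin gives

$$F_{j+1}b-F_jb=G_ju,\qquad u=\mathbf J_j\mathbf G_j\mathbf J_j(F_jb)\in\mathcal R.$$

Hence, for a constant $c'$,

$$\|F_{j+1}-F_j\|\le c'\theta_j\omega_j^2(1+\|F_j\|).$$

By (9) and (15), $\sum_j\theta_j\omega_j^2<\infty$. So $1+\|F_j\|$ is bounded by the convergent product $(1+\|F_0\|)\prod_i(1+c'\theta_i\omega_i^2)$. The same inequality then shows that $F_j$ converges to some $Z$, and $ZA=\lim(I-G_j)=P$. Since $\theta_{j_k}\to0$, (16) shows first that $Px^k$ is bounded and then that $Px^k\to Zb$.

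In both cases $x^k$ converges to a point $x^*$ with $Ax^*=\Pi b$, where $\Pi=AZ$ satisfies $\Pi A=A$. The matrix

$$M=\Pi^T\Pi+(I-\Pi)^T(I-\Pi)$$

is symmetric positive definite, and

$$(Ax-b)^TM(Ax-b)=\|Ax-\Pi b\|^2+\|(I-\Pi)b\|^2.$$

This is minimized at $x^*$, which proves (i). In either case of (iii), every $\mathbf G_{j_k}$ fixes $x^*$. Thus $P(x^{k+1}-x^*)=G_{j_k}P(x^k-x^*+e^k)$, and the estimate follows. $\square$

## 3. Limits of acceleration by relaxation

A *predetermined schedule* is a finite list of pairs $(t,\mu)$, with $1\le t\le p$ and $\mu>0$, chosen independently of the system. It is run by applying the steps $U_t^{[\mu]}$ in the listed order. Each $\mathbf G_j$ is of this kind.

**Theorem 5.** *For every integer $N\ge1$ there is a number $p_0(N)$ with the following property. Take a predetermined schedule that costs at most $N$ sweeps, and suppose that either (a) all its multipliers are at most 2, or (b) $p\ge p_0(N)$. Then there are a consistent system, with $n=3$, $\lambda_t=\rho(A_t^TM_tA_t)=1$ for all $t$ and $\kappa\le80N$, and a starting point whose distance to the solution set is multiplied by more than $1/2$.*

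On these systems (3) forces all multipliers to be less than 2. The elementary case (a) therefore shows that Theorem 1 cannot be obtained within the range of [11]. Case (b) rules out, for predetermined schedules, any bound of $c\kappa^a$ sweeps with $c$ and $a<1$ both independent of $p$.

**Proof.** Given $2\times2$ matrices $0\preceq E_t\preceq I$, take $A_t=\operatorname{diag}(E_t^{1/2},1)$, $M_t=I$, $\lambda_t=1$ and $b=0$. Then $B_t=\operatorname{diag}(E_t,1)$. All our starting points have third coordinate zero.

We first use *one-block tests*, in which $E_t=\operatorname{diag}(\nu,0)$ for one block $t$, with $0<\nu\le1$, and all other $E_s$ vanish. Here $\kappa=1/(2\nu-\nu^2)\le1/\nu$. Starting from $(1,0,0)^T$, the schedule multiplies the distance to the solution set by $|q_t(\nu)|$, where

$$q_t(\nu)=\prod(1-\mu\nu)$$

and the product runs over the uses of block $t$.

(a) Some block is used at most $2N$ times. For this block and $\nu=1/(10N)$, we have $q_t(\nu)\ge(1-2\nu)^{2N}\ge3/5$.

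(b) We may assume that $|q_t|\le1/2$ on $[1/2,1]$ for all $t$, since otherwise a one-block test proves the claim. In particular, every block is used.

Put $d=4N$. At least $p/2$ blocks are used at most $d$ times; call them *light*. All norms on the polynomials of degree at most $d$ are equivalent. Hence there is an integer $r\ge1$, depending only on $N$, such that $|q_t'(0)|\le r$ for every light block. As the multipliers are positive, every multiplier of a light block is at most $r$.

Let $p_0(N)=4r2^{d^2}$. Choose sets $\mathcal A$ and $\mathcal B$ of $r2^{d^2}$ light blocks each, with every index in $\mathcal A$ smaller than every index in $\mathcal B$. Let $\tau_1(t),\dots,\tau_d(t)$ be the positions at which the light block $t$ occurs in the schedule, repeating the last position if necessary.

For a pair $(i,i')$, compare the lower medians of $\tau_i(\mathcal A)$ and $\tau_{i'}(\mathcal B)$. In the set with the smaller median, keep the blocks giving the lower half of these positions. In the other set, keep those giving the upper half. Now all of $\tau_i(\mathcal A)$ lies on one side of all of $\tau_{i'}(\mathcal B)$. Doing this for all $d^2$ pairs leaves $r$ blocks in each set.

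Delete from the schedule all blocks outside $\mathcal A\cup\mathcal B$, and divide the rest into maximal runs of steps from the same set. For each $i$, no step from $\mathcal B$ separates two positions of $\tau_i(\mathcal A)$. So there are at most $d$ runs from $\mathcal A$ and, likewise, at most $d$ from $\mathcal B$.

Take two lines $\ell_1,\ell_2$ through the origin of $\mathbb R^2$ that meet at the acute angle $\varphi$ with $\sin^2\varphi=1/(10N)$. For $g=1,2$, let $P_g$ be the orthogonal projector onto $\ell_g^\perp$. Set $E_t=P_1/r$ on $\mathcal A$, $E_t=P_2/r$ on $\mathcal B$, and $E_t=0$ otherwise. The only solution of the system is the origin.

The multipliers on $\mathcal A\cup\mathcal B$ are at most $r$, so each run acts on the plane as $I-sP_g$ for some $s\in[0,1]$. It moves a point along the segment to its projection onto $\ell_g$. A point in a sector of opening $\varphi$ between the lines thus stays in that sector, and its norm is multiplied by at least $\cos\varphi$. The whole schedule multiplies its norm by at least

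$$\cos^{2d}\varphi=\Big(1-\frac1{10N}\Big)^{4N}\ge\frac35.$$

It remains to bound $\kappa$. On the third coordinate $C$ equals 1. On the plane, $W_p=(I-sP_2)(I-sP_1)$ with $s=1-(1-1/r)^r\in[1/2,1]$. For $y=x-sP_1x$ we have $\|P_2x\|\le\|P_2y\|+\|P_1x\|$, and therefore

$$\langle Cx,x\rangle=s(2-s)\big(\|P_1x\|^2+\|P_2y\|^2\big)\ge\tfrac14\big(\|P_1x\|^2+\|P_2x\|^2\big).$$

The smallest eigenvalue of $P_1+P_2$ is $1-\cos\varphi\ge\frac12\sin^2\varphi$. Hence $\kappa\le8/\sin^2\varphi=80N$. $\square$

## 4. Conclusions

For every fixed number $p\ge2$ of blocks, an explicit deterministic schedule reduces the work of the symmetric method of [11] from order $\kappa$ to order $\kappa^\alpha$ sweeps, with $\alpha<1$. It keeps the convergence under summable perturbations on which superiorization relies. Consecutive blocks with mutually orthogonal row spaces act as a single block. For Kaczmarz's method with the rows ordered in $\chi\ge2$ groups of mutually orthogonal rows, one can therefore take $p=\chi$, whatever the size of the system.

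The results have several limitations. With as many blocks as in the tomography experiments of [11], the guaranteed gain is negligible, and we report no experiments. Perturbations enter between iterative steps, as in [11], and errors made just before a long step can be amplified. For inconsistent data the weight $M$ need not equal $\bar M_{SB}$, and we have not bounded its condition number. Finally, we do not claim that $\alpha$ is optimal. The classical Chebyshev bound, applied to the one-block tests, excludes exponents below $1/2$ for predetermined schedules, but the best exponent for fixed $p$ remains open.

## References

1. Altschuler JM, Parrilo PA. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J ACM.* 2025; 72(2):1–38.
2. Bai L, Zeng Y, Zhou B. Generalization of silver stepsize schedule to stochastic optimization. 2025. arXiv:2511.21917.
3. Barshad K, Censor Y. Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators. 2026. arXiv:2603.14270.
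4. Björck Å, Elfving T. Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations. *BIT.* 1979; 19:145–63.
5. Bok J, Altschuler JM. Accelerating proximal gradient descent via silver stepsizes. *Conference on Learning Theory.* 2025; 421–53.
6. Eggermont PPB, Herman GT, Lent A. Iterative algorithms for large partitioned linear systems, with applications to image reconstruction. *Linear Algebra Appl.* 1981; 40:37–67.
7. Elfving T. Block-iterative methods for consistent and inconsistent linear equations. *Numer Math.* 1980; 35:1–12.
8. Elfving T, Nikazad T. Properties of a class of block-iterative methods. *Inverse Probl.* 2009; 25:115011.
9. Fält M, Giselsson P. Optimal convergence rates for generalized alternating projections. *IEEE Conference on Decision and Control.* 2017.
10. Grimmer B, Shu K, Wang AL. Accelerated gradient descent via long steps. 2023. arXiv:2309.09961.
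11. Nikazad T, Davidi R, Herman GT. Accelerated perturbation-resilient block-iterative projection methods with application to image reconstruction. *Inverse Probl.* 2012; 28:035005.
12. Peng L, Yin W. Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. *International Conference on Machine Learning.* 2024. arXiv:2405.16020.
13. Reem D, Censor Y. On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. 2026. arXiv:2607.25797.
14. Young D. On Richardson's method for solving linear systems with positive definite matrices. *J Math and Phys.* 1953; 32:243–55.
15. Young D. Iterative methods for solving partial difference equations of elliptic type. *Trans Amer Math Soc.* 1954; 76:92–111.
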